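# The Price of Laziness in Model-based RL: A Subexponential Planner and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy model-based reinforcement learning replaces optimal planning, whose cost is exponential in the horizon $H$, with policy search along an exploration distribution. Its polynomial running time also needs a policy class rich enough for that search. We ask what exploration is worth on its own, in arbitrary MDPs and with no function class. Under the usual coverage assumption, $2^{\Omega(H)}$ model calls remain necessary, even if the exploration policy has the optimal policy's state distribution at every step. If the exploration policy covers the expert's *sequences* of states, the complexity is $2^{\tilde\Theta(\sqrt H)}$. We give a planner with this cost and a matching lower bound, which holds even when the two policies generate identically distributed state sequences. The same planner is subexponential under the usual coverage assumption when exploration is nearly time-reversible, and we show that this condition cannot be dropped.

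## 1. Introduction

A model-based reinforcement learning (MBRL) method alternates between fitting a model and computing a policy in it. The second step is expensive. In a large stochastic model, near-optimal planning takes a number of simulator calls exponential in the effective horizon $H$ (Kearns et al., 2002).

Vemula et al. (2023) propose a lazy alternative. Given an exploration distribution that covers a good policy, it suffices to make the learner's disadvantage small on that distribution. They delegate this to cost-sensitive classification, and their guarantees carry the resulting error $\epsilon_{po}$. That error is small if the policy class contains nearly greedy policies in every model the learner fits. The saving therefore has two possible sources, the exploration distribution and the policy class.

In this work, we separate the two. We remove the policy class and ask how many model calls are needed to compete with a covered policy. The table gives the logarithm of that number, for constant accuracy and constantly many actions.

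| Assumption on exploration | Lower bound | Upper bound |
|---|---|---|
| Constant coverage, and the optimal state distribution at every step | $\Omega(H)$ | $\tilde O(H)$, by sparse sampling |
| Coverage $\mathcal C\ge8$ and irreversibility $\iota$, with $\Lambda=\mathcal C(\iota+1/H)\le1$ | $\Omega(H\Lambda^{1/2})$ | $\tilde O(H\Lambda^{1/4})$ |
| State sequences covered with ratio $\mathrm{poly}(H)$ | $\Omega(\sqrt H)$ | $\tilde O(\sqrt H)$ |

Our contributions are:

- A performance difference inequality in which each round of policy search pays for itself, either by raising a value function or by revealing information about the expert's actions.
- A planner, LAPSE, built on this inequality. To our knowledge it is the first subexponential planner for general MDPs under either of the last two assumptions.
- The three lower bounds in the table. The first and third determine the exponent up to logarithms. The second leaves a polynomial gap in the exponent.

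## 2. Related Work

**Planning with a simulator.** Sparse sampling (Kearns et al., 2002) costs $2^{\tilde O(H)}$ calls, independently of the number of states. Grill et al. (2016) adapt to the number of near-optimal nodes. Chen and Goldberg (2018) obtain polynomial dependence on the horizon for optimal stopping at fixed accuracy, and Cetin et al. (2025) do so for stochastic packing. We borrow their device of evaluating a global iterative method only at the states where it is needed.

**RL with exploration distribution.** Kakade and Langford (2002) and Bagnell et al. (2003) use an exploration distribution for policy search. Ross and Bagnell (2012) use it for model fitting, and Vemula et al. (2023) use it for both. Krishnamurthy et al. (2025) prove lower bounds for learning from such resets without policy completeness. For a realizable policy class, Li (2026) obtains $\exp(\Omega(H))$ under all-policy concentrability and $\exp(\Theta(\sqrt H))$ under pushforward concentrability. Our upper bounds use a simulator, but no policy class and no bound on transition densities. Our lower bounds hide latent states behind random names, as in Sekhari et al. (2021), and two of them adapt RiverSwim (Strehl and Littman, 2008).

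**Multiplicative policy updates.** Running exponential weights at every state is a standard technique (Even-Dar et al., 2009; Agarwal et al., 2021). Its usual analyses need at least order $H$ rounds. Our update combines a predictive step, as in Rakhlin and Sridharan (2013), with a reward-weighted correction, as in Dayan and Hinton (1997). Our stopping subroutine applies Newton's method to a penalized equation, in the spirit of Forsyth and Vetzal (2002).

## 3. Preliminaries

The model is a discounted MDP with countable state space, $A\ge2$ actions, transitions $M$, initial distribution $\omega$, and horizon $H=1/(1-\gamma)\ge2$. We use rewards $r\in[0,1/H]$, so all values lie in $[0,1]$. A cost $c\in[0,1]$ corresponds to $r=(1-c)/H$.

Write $J(\pi)$ for the value of $\pi$, and $P^\pi$ for its state transition kernel. For a function $W$ on states, let
$$Q_W(s,a)=r(s,a)+\gamma MW(s,a),\qquad \mathcal T^\pi W=\mathbb E_{a\sim\pi}Q_W,\qquad \mathcal TW=\max_aQ_W .$$
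The expert $\pi^\star$ is an unknown stationary policy with normalized discounted state-action distribution $D^\star$. For every bounded $f$,
$$H\,\mathbb E_{D^\star}[\gamma Mf-f]=-\mathbb E_\omega f,\qquad H\,\mathbb E_{D^\star}[r]=J(\pi^\star).\tag{1}$$

### 3.1 Planning Framework

Let $\nu$ be the exploration distribution over state-action pairs. Let $\mu$ be an exploration policy with $\mu(a|s)=\nu(a|s)$ on the support of $\nu$.

A *planner with budget $B$* sees the current state at each step, makes at most $B$ calls, and returns an action. A call draws from $\nu$, or from $M(s,a)$ at a state seen earlier. The planner has memory, and it can read $r(s,\cdot)$ and sample $\mu(s)$ at the states it has seen. Its budget may not depend on the number of states. Its *loss* is $J(\pi^\star)$ minus its expected discounted reward.

We use three measures of exploration.

- The **coverage coefficient** is $\mathcal C=\sup_{s,a}D^\star(s,a)/\nu(s,a)$, as in Vemula et al. (2023).
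- The **irreversibility** $\iota$ is the total variation distance between the laws of $(s,s')$ and $(s',s)$, where $(s,a)\sim\nu$ and $s'\sim M(s,a)$.
- The **path divergence** $K$ is the KL divergence between the laws of the state sequence under $\pi^\star$ and under $\mu$. Both start from $\omega$ and terminate with probability $1-\gamma$ per step. If the ratio of these laws is at most $C$, then $K\le\log C$.

Path divergence ignores actions. Even at $K=0$, the divergence between state-action sequences can be of order $H$, or infinite. Throughout, $\tilde O$ hides polylogarithmic factors in the displayed parameters and in $A$.

### 3.2 Challenges in Lazy Planning

The coverage coefficient says where the expert goes, but says little about the direction of travel. Picture a river with its rewards upstream. The expert swims up, while exploration enters at the top and drifts down. The two can have the same density everywhere, yet rollouts from the bottom almost never see a reward.

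**Theorem 3.1.** For all large $H$, loss at most $10^{-4}$ requires budget $2^{\Omega(H)}$. This holds on MDPs where $A=3$, $\mu$ is uniform, $\nu$ is its discounted occupancy, $\mathcal C=3$, $\pi^\star$ is optimal, and $\mu$ and $\pi^\star$ have the same state distribution at every step.

So the first challenge is **C1: direction**. We need an assumption that rules out such a counterflow.

The second is **C2: depth**. Without a function class, each round of policy improvement is evaluated by rollouts of the previous round. Then $n$ rounds cost $\mathrm{poly}(H)^n$ calls, and a subexponential planner must finish in far fewer than $H$ rounds.

## 4. Performance Difference via Information and Progress

For a policy $\pi$ and a function $W$ with values in $[0,1]$, the *Snell envelope* $S^\pi W$ is the solution of $S=\max\{W,\mathcal T^\pi S\}$. It is the value of following $\pi$ with the option to stop and collect $W$. Given a tolerance $\zeta>0$, let $\mathrm{Stop}(\pi,W)$ return any $U$ such that
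$$W\le U\le1,\qquad \mathcal T^\pi U\le U,\qquad U\le S^\pi W+\zeta.\tag{2}$$

**Algorithm 1** (rounds $n$, step size $\eta$, tolerance $\zeta$).

Let $p_1$ be the uniform policy and $W_1=\mathrm{Stop}(\mu,0)$. For $t=1,\dots,n$:

1. *Predict.* Take $q_t\in[Q_{W_t},Q_{W_t}+\zeta]$ and set $\pi_t(a|s)\propto p_t(a|s)e^{\eta q_t(s,a)}$.
2. *Try.* Set $U_t=\mathrm{Stop}(\pi_t,W_t)$, $x_t=\eta(U_t-W_t)$ and $\chi_t=\min\{1,2x_t\}$.
3. *Correct.* Take $y_t\in[\gamma Mx_t,\gamma Mx_t+\eta\zeta]$ and set
$$p_{t+1}(a|s)=\chi_t(s)\,p_t(a|s)+(1-\chi_t(s))\,\frac{\pi_t(a|s)\,(1+y_t(s,a)-x_t(s))}{Z_t(s)} .$$
Here $Z_t(s)$ normalizes the fraction, and the second term is omitted when $\chi_t(s)=1$.
4. *Spread.* Set $W_{t+1}=\mathrm{Stop}(\mu,U_t)$.

Return a policy $\hat\pi$ that is greedy for $Q_{W_{n+1}}$ up to error $\zeta$.

**Lemma 4.1 (Performance Difference via Information and Progress).** For every MDP and every $\pi^\star$,
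$$J(\pi^\star)-J(\hat\pi)\le\underbrace{\frac{H\log A}{\eta n}}_{\text{information}}+\underbrace{\frac Rn}_{\text{progress}}+(2n+4)H\zeta,\qquad R=H\sum_{t=1}^n\mathbb E_{D^\star}\big[\chi_t\,(Q_{W_t}-W_t)\big].$$
Moreover, $\sum_t\chi_t(s)\le2\eta$ at every state.

The proof is in Appendix A.1. Each round has two possible outcomes at a state. If $\pi_t$ gains about $1/\eta$ over $W_t$, the value function rises, which can happen only $O(\eta)$ times. Otherwise the attempt fails early, and the correction uses that failure to shift probability toward the expert. There are only $\log A$ nats to learn per state.

Suppose, for example, that $P^{\pi^\star}=P^\mu$. Step 4 ensures $\mathcal T^\mu W_t\le W_t$, so the expert's advantage over $W_t$ is at most $1/H$ at every state. Hence $R\le2\eta$, and the choice $\eta\approx\sqrt H$ needs only about $\sqrt H/\epsilon$ rounds. This addresses C2.

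## 5. LAPSE: Lazy Planning with Snell Envelopes

Algorithm 1 defines functions on the whole state space. LAPSE evaluates them only where they are needed, by nested rollouts, and stores each value after its first evaluation.

Call a function a *level* if its value at a state is an estimate of the mean payoff of rollouts from that state, where the rollouts consult only earlier levels. The rollout length, payoff range and inverse tolerance must be $\mathrm{poly}(H/\zeta)$. A level may have one coordinate per action. Thus $q_t$ and $y_t/\eta$ are single levels.

**Lemma 5.1.** $\mathrm{Stop}$ can be implemented with $O(\log^2(H/\zeta))$ levels.

**Lemma 5.2.** Let $\epsilon\in(0,1)$ and $\zeta=\epsilon/(4(2n+4)H)$. There is a planner with budget $\exp(O(n\log^3(HAn/\epsilon)))$ that, except with probability $\epsilon/(8H)$, acts until termination exactly as a random output $\hat\pi$ of Algorithm 1 would.

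We call this planner LAPSE. It only needs to sample actions from $\mu$, and never draws from $\nu$. Our main result follows.

**Theorem 5.3.** For every $K_0\ge0$ and $\epsilon\in(0,1)$, LAPSE with suitable $(n,\eta)$ has budget
$$\exp\!\Big(\tilde O\big((1+K_0)\sqrt H/\epsilon^{3/2}\big)\Big).$$
In every MDP, it has loss at most $\epsilon$ against every $\pi^\star$ whose path divergence is at most $K_0$.

In MBRL the planner runs in a learned model. The assumption is then needed only in the real system.

**Corollary 5.4.** Suppose this planner simulates a model $\hat M$ and acts in the real system $M$, in which $\pi^\star$ has path divergence at most $K_0$ and coverage $\mathcal C$. Let $e(s,a)=\mathrm{TV}(\hat M(s,a),M(s,a))$, and let $\hat D$ be the planner's discounted occupancy in $M$. Its loss is at most
$$\epsilon+H\big(4\mathcal C\,\mathbb E_\nu[e]+\mathbb E_{\hat D}[e]\big).$$

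These are the two prediction errors that the model fitting step of Ross and Bagnell (2012) controls. No policy optimization error appears.

The square root in Theorem 5.3 cannot be improved.

**Theorem 5.5.** For all large $H$, loss at most $1/4$ requires budget $2^{\Omega(\sqrt H)}$. This holds on MDPs where $A=2$, $\nu$ is the discounted occupancy of $\mu$, $\mathcal C\le3$, and $P^{\pi^\star}=P^\mu$, so that $K=0$.

In the hard instance the planner must build a tall stack. Some cells have hidden defects that show only once the cell is buried deep enough. Finding a deep defect requires building above it, which in turn requires finding all the shallower defects.

## 6. Lazy Planning with Reversible Exploration

Path coverage addresses C1 by making exploration move as the expert does. We can instead keep the usual coverage coefficient and ask that exploration have no preferred direction. For instance, $\iota=0$ when $\mu$ induces a reversible chain and $\nu$ is its stationary state-action distribution.

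For given upper bounds $\mathcal C$ and $\iota$ on coverage and irreversibility, let $\Lambda=\mathcal C(\iota+1/H)$.

**Theorem 6.1.** For every $\epsilon\in(0,1)$, LAPSE with suitable $(n,\eta)$ has loss at most $\epsilon$ on all such instances, with budget $\exp(\tilde O(H\Lambda^{1/4}/\epsilon))$. For reversible exploration this is $\exp(\tilde O(\mathcal C^{1/4}H^{3/4}/\epsilon))$.

**Theorem 6.2.** For all large $H$, all $\mathcal C\ge8$ and all $\iota\in[0,1]$, loss at most $1/4$ on all such instances requires budget $\exp(\Omega(H\min\{1,\Lambda\}^{1/2}))$, even with two actions.

Thus, for $\mathcal C\ge8$, constant $A$ and constant $\epsilon\le1/4$, a budget of $\exp(H^{1-\Omega(1)})$ suffices if and only if $\Lambda=H^{-\Omega(1)}$.

## 7. Discussion

An exploration distribution alone does not shorten planning. With path coverage the exponent falls from $H$ to $\sqrt H$ and no further, even if exploration reproduces the law of the expert's states exactly. This does not contradict the regret bounds of Vemula et al. (2023). It shows that polynomial policy computation has to rely on the policy class or on other structure.

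LAPSE is not a practical algorithm. Our lower bounds concern sampling access to very large models, and a planner that inspects the model's description may do better on structured instances. We also do not determine the exponent for reversible exploration with constant coverage. It lies between $H^{1/2}$ and $H^{3/4}$, up to logarithms.

## Appendix A. Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** By (2), $0\le W_t\le U_t\le W_{t+1}\le1$. Hence $\chi_t\le2\eta(W_{t+1}-W_t)$ and $\sum_t\chi_t\le2\eta$.

*A potential.* Let $\phi(z)=z-z^2$ on $[0,\frac12]$ and $\phi(z)=\frac14$ for $z>\frac12$. This function is concave and nondecreasing, with $\phi(0)=0$. For $0\le x<\frac12$ and $y\ge0$,
$$(1-2x)\log(1+y-x)\ge\phi(y)-\phi(x).\tag{3}$$
For $y\le\frac12$, put $z=y-x$. Since $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$, the left side is at least $(1-2x)z-z^2=\phi(y)-\phi(x)$. For larger $y$ the left side increases while the right side is constant.

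*One round.* Drop the index $t$. We claim that at every $(s,a)$,
$$\log\frac{p_{t+1}}{p_t}\ge\eta(1-\chi)(Q_W-W)+\gamma M\phi(x)-\phi(x)-2\eta\zeta.\tag{4}$$
If $\chi(s)=1$, the left side is zero and $\phi(x(s))=\max\phi$, so (4) holds.

Suppose $\chi(s)<1$. We have $\log\mathbb E_{p_t}e^{\eta q}=\eta\mathbb E_\pi q-\mathrm{KL}(\pi\|p_t)\le\eta\mathbb E_\pi q$, so
$$\log(\pi/p_t)\ge\eta(Q_W-\mathcal T^\pi W-\zeta).$$
Since $\gamma Mx=\eta(Q_U-Q_W)$ and $\mathcal T^\pi U\le U$,
$$\log Z\le Z-1\le\eta(\mathcal T^\pi U-\mathcal T^\pi W+\zeta)-\eta(U-W)\le\eta(W-\mathcal T^\pi W+\zeta).$$
Concavity of the logarithm now gives
$$\log\frac{p_{t+1}}{p_t}\ge(1-\chi)\big[\eta(Q_W-W)+\log(1+y-x)-2\eta\zeta\big].$$
Apply (3), together with $\phi(y)\ge\phi(\gamma Mx)\ge\gamma M\phi(x)$. This proves (4).

*Averaging.* Apply $H\,\mathbb E_{D^\star}$ to (4), and use (1) and $\phi(x)\le\eta(U-W)$:
$$H\,\mathbb E_{D^\star}\log\frac{p_{t+1}}{p_t}\ge\eta\Big(J(\pi^\star)-\mathbb E_\omega U_t-H\,\mathbb E_{D^\star}[\chi_t(Q_{W_t}-W_t)]-2H\zeta\Big).$$
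The left sides sum to at most $H\log A$. As $U_t\le W_{n+1}$,
$$J(\pi^\star)-\mathbb E_\omega W_{n+1}\le\frac{H\log A}{\eta n}+\frac Rn+2H\zeta .$$

*Attaining $W_{n+1}$.* Suppose $W\le\mathcal TW+\delta$ with $\delta\ge0$, and let $S=S^\pi W$. At each state $S$ equals $W$ or $\mathcal T^\pi S$, so $S\le\mathcal TS+\delta$. Any $U$ satisfying (2) has $S\le U\le S+\zeta$, and hence $U\le\mathcal TU+\delta+\zeta$.

After $2n+1$ calls to Stop and one approximate greedy step, $W_{n+1}\le\mathcal T^{\hat\pi}W_{n+1}+(2n+2)\zeta$. Therefore $J(\hat\pi)\ge\mathbb E_\omega W_{n+1}-(2n+2)H\zeta$. ∎

### A.2 Proofs for Section 5

**Proof of Lemma 5.1.** Write $S=S^\pi W$ and $G=I-\gamma P^\pi$. Let $\tau_*=2^{-j}$ and $b=\log(H/\tau_*)$, where $j\ge0$ is the least integer such that $(2H+2)\tau_*(b+1)\le\zeta$. Both $j$ and $b$ are $O(\log(H/\zeta))$.

*The penalized equation.* For $\tau\in[\tau_*,1]$, let
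$$F(u)=r^\pi+\frac\tau H e^{(W-u)/\tau}-Gu .$$
The function $GS-r^\pi=S-\mathcal T^\pi S$ lies in $[0,1]$ and vanishes unless $S=W$. Thus $F(S+\tau)\le0\le F(S-\tau b)$.

For small $\alpha>0$, the map $u\mapsto u+\alpha F(u)$ is an order-preserving contraction of the interval $[S-\tau b,S+\tau]$ into itself. So $F$ has a zero $u_\tau$ in this interval.

*Newton steps.* Given $u$, put $k=e^{(W-u)/\tau}/H$ and define $u'$ by
$$(G+k)u'=r^\pi+k(u+\tau).$$
This is the value of following $\pi$ and stopping at each state with probability $k/(1+k)$ to collect $u+\tau$. One level, with truncated rollouts, therefore gives an estimate in $[u'-\tau/4,\,u']$. We take this estimate as the next iterate.

Let $\delta=(u_\tau-u)/\tau$. Subtracting the two equations gives
$$(G+k)(u_\tau-u')=\tau k\,(\delta-1+e^{-\delta}).$$
The operator $(G+k)^{-1}$ preserves order, and $(G+k)^{-1}k\le1$. So if $0\le\delta\le\bar\delta$, the next iterate has $0\le\delta\le\bar\delta-\frac34+e^{-\bar\delta}$. This bound falls by more than $\frac13$ when $\bar\delta\ge1$, and stays below $1$ otherwise.

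*Halving $\tau$.* Run one phase of $\lceil9b+15\rceil$ steps for each $\tau=1,\frac12,\dots,\tau_*$, starting from $u=-b$. A phase that begins with $0\le\delta\le3b+5$ ends with
$$S-\tau(b+1)\le u\le S+\tau .$$
The first phase begins this way. So does each later one, if we first subtract $\tau(b+2)$ from $u$, where $\tau$ is the new value. All iterates are $O(b)$ in absolute value.

At the end, $|u-S|\le\xi:=\tau_*(b+1)$. Then $u+(2H+1)\xi$ lies in $[S,S+\zeta]$ and dominates its image under $\mathcal T^\pi$. Since $\mathcal T^\pi1\le1$, the function $U=\min\{1,u+(2H+1)\xi\}$ satisfies (2). ∎

**Proof of Lemma 5.2.** Algorithm 1 has $N=O(n\log^2(H/\zeta))$ levels. Its policies at a state are explicit functions of earlier levels at that state.

Give each pair of a level and a state an independent random seed. Compute that entry from $m$ rollouts per action, each of length at most $\ell=\mathrm{poly}(H/\zeta)$. By Hoeffding's inequality, $m=\mathrm{poly}(H/\zeta)\log(2A/\delta)$ meets the tolerance with probability $1-\delta$. One-sided tolerances are met by shifting the estimate.

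By induction on the level, one action requires at most $B=(4Am\ell)^N$ entries and calls. Put $T=\lceil H\log(16H/\epsilon)\rceil$ and $\delta=\epsilon/(16HTB)$. Since $\log B=N\log(4Am\ell)$, we may take $m=\mathrm{poly}(H,A,N,1/\zeta)$. This gives the stated budget.

For the analysis, *repair* the levels in order, replacing each entry that misses its tolerance with its exact target. The repaired levels are defined at all states and form a valid run of Algorithm 1. Let $\hat\pi$ be its output, which depends only on the seeds.

Run the planner with repaired entries. When an entry is first requested, its seed is independent of all lower levels and of everything seen so far. It therefore needs repair with probability at most $\delta$. The real and repaired planners agree until a requested entry needs repair. Hence they differ before termination with probability at most $TB\delta+\gamma^T\le\epsilon/(8H)$. ∎

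**Choice of parameters.** Suppose every run of Algorithm 1 satisfies
$$R\le2\eta\Gamma+\epsilon n/4\tag{5}$$
for some $\Gamma\ge1$. Choose
$$\eta=\sqrt{\frac{H\log A}{2\Gamma}},\qquad n=\Big\lceil\frac8\epsilon\sqrt{2\Gamma H\log A}\Big\rceil .$$
Lemma 4.1 then gives $J(\pi^\star)-J(\hat\pi)\le3\epsilon/4$. By Lemma 5.2, LAPSE has loss at most $\epsilon$ and budget $\exp(\tilde O(\sqrt{\Gamma H}/\epsilon))$. It remains to establish (5).

**Proof of Theorem 5.3.** Treat termination as a move to an extra state $\dagger$. Let $\kappa(s)$ be the KL divergence between the resulting next-state laws under $\pi^\star$ and $\mu$. By the chain rule, $H\,\mathbb E_{D^\star}\kappa=K\le K_0$.

Fix $W=W_t$, with $W(\dagger)=0$, and let $X=W(s')-W(s)$. Let $g(s)$ and $\sigma(s)$ be the conditional means of $X$ and $X^2$ under $\pi^\star$. Because $\mathcal T^\mu W\le W$, we have $\mathbb E_\mu[X|s]\le0$. For $\lambda\in(0,\frac12]$, the Donsker–Varadhan inequality gives
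$$\lambda g-\lambda^2\sigma\le\mathbb E_{\pi^\star}[\log(1+\lambda X)|s]\le\kappa+\log(1+\lambda\mathbb E_\mu[X|s])\le\kappa.\tag{6}$$

Under $\pi^\star$, the expected increment of $(1-W)^2$ is $\sigma-2(1-W)g$. Its total increment along a trajectory is at most $1$. Taking $\lambda=\frac14$ in (6) shows that $(1-W)g\le4\kappa+\sigma/4$. Hence $H\mathbb E_{D^\star}\sigma\le1+8K_0+\frac12H\mathbb E_{D^\star}\sigma$, that is,
$$H\,\mathbb E_{D^\star}\sigma\le2+16K_0.\tag{7}$$

Now $\mathcal T^{\pi^\star}W-W\le1/H+g\le1/H+\kappa/\lambda+\lambda\sigma$. Use $\sum_t\chi_t\le2\eta$ on the first two terms and $\chi_t\le1$ on the third:
$$R\le2\eta(1+K_0/\lambda)+\lambda n(2+16K_0).$$
With $\lambda=\epsilon/(64(1+K_0))$, this gives (5) with $\Gamma=1+K_0/\lambda\le64(1+K_0)^2/\epsilon$. ∎

**Proof of Corollary 5.4.** Inequality (4) holds with $\hat M$. Both $W$ and $\phi(x)/\eta$ take values in $[0,1]$, so replacing $\hat M$ by $M$ costs at most $2\eta e$. Averaging under the real $D^\star$ adds $2H\mathbb E_{D^\star}e\le2H\mathcal C\,\mathbb E_\nu e$ to Lemma 4.1. In the resulting bound, $R$ is evaluated in $M$ and $J(\hat\pi)$ in $\hat M$.

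Let $e_\mu(s)=\mathbb E_{a\sim\mu}e(s,a)$. In $M$ we have $\mathbb E_\mu[X|s]\le e_\mu(s)$. This adds $\lambda e_\mu$ to (6) and $4H\mathbb E_{D^\star}e_\mu$ to (7). So $R/n$ grows by at most $(1+4\lambda)H\mathbb E_{D^\star}e_\mu\le2H\mathcal C\,\mathbb E_\nu e$.

Finally, by the simulation lemma, the value of $\hat\pi$ in $\hat M$ exceeds its value in $M$ by at most $H$ times the mean of $e$ under its real occupancy. Passing from $\hat\pi$ to the planner costs at most $\epsilon/8$ in this term and $\epsilon/(8H)$ in value. ∎

### A.3 Proof for Section 6

The key estimate is an energy inequality for increasing families of nearly superharmonic functions.

**Lemma A.1.** Let $0\le W_1\le\dots\le W_{n+1}\le1$ satisfy $\gamma P^\mu W_t\le W_t$. Put $\Delta_t=W_{t+1}(s)-W_t(s)$ and $X_t=W_t(s')-W_t(s)$. For $(s,a)\sim\nu$ and $s'\sim M(s,a)$,
$$\mathbb E\sum_{t=1}^n\Delta_tX_t^2\le4(2/H+\iota).$$

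**Proof.** Add $W_0=0$ and $W_{n+2}=1$, and interpolate linearly to a family $W_\theta$. Every member satisfies $P^\mu W_\theta-W_\theta\le(1-\gamma)P^\mu W_\theta\le1/H$.

Write $v=W_\theta(s)$ and $v'=W_\theta(s')$, both of which increase from $0$ to $1$. Define
$$I(s,s')=\int(1-v)(v'-v)\,dv\ \in\ [-\tfrac16,\tfrac13].$$
Conditioning on $s$ gives $\mathbb EI(s,s')\le1/(2H)$. By the definition of $\iota$, it follows that $\mathbb EI(s',s)\le1/(2H)+\iota/2$.

Let $z=v'-v$, which vanishes at both ends, and let $\bar v=v+z/2$. We have $(1-v)\,dv-(1-v')\,dv'=-d[z(1-\bar v)]$. Integrating by parts twice,
$$I(s,s')+I(s',s)=-\int z\,d[z(1-\bar v)]=\int(1-\bar v)z\,dz=\frac12\int z^2d\bar v=\frac12\int z^2dv,$$
where the last step uses $\int z^2dz=0$. Hence $\mathbb E\int z^2dv\le2/H+\iota$.

On segment $t$, the function $z$ is affine in $\theta$. That segment contributes $\Delta_t(X_t^2+X_tX_{t+1}+X_{t+1}^2)/3\ge\Delta_tX_t^2/4$ to the integral. ∎

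**Proof of Theorem 6.1.** We have $Q_{W_t}-W_t\le1/H+\mathbb E_{s'}|X_t|$, together with $\chi_t\le2\eta\Delta_t$ and $\sum_t\Delta_t\le1$. Apply Cauchy–Schwarz, then coverage, then Lemma A.1:
$$R\le2\eta\Big(1+H\Big(\mathbb E_{D^\star,s'}\sum_t\Delta_tX_t^2\Big)^{1/2}\Big)\le2\eta\big(1+3H\sqrt\Lambda\big).$$
Since $\Lambda\ge1/H$, (5) holds with $\Gamma=4H\sqrt\Lambda$. ∎

## Appendix B. Lower Bounds

### B.1 Hiding the latent state

Fix a planner with budget $B$, and let $T=\lceil10H\rceil$. In its first $T$ steps it sees at most $m=T(B+1)+1$ states. The later steps contribute at most $\gamma^T\le e^{-10}$ to its value.

Each construction below is a finite *latent* MDP. We lift it to states $(z,i)$, where $i\in[10^6m^2]$ is drawn afresh and uniformly at the start, in each transition, and in each draw from $\nu$. We name the lifted states by a uniformly random bijection. In B.2 and B.3 we also permute the action names independently at each lifted state.

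The lift preserves values, $\mathcal C$, $\iota$ and $K$. Except with probability $10^{-6}$, no lifted state is produced twice. We may therefore treat each produced state as a fresh token that reveals only its rewards. A bound averaged over the random names then holds for some fixed instance.

In B.2 and B.3, $\mu$ is uniform and the rewards are constant on a set $\mathcal Z_0$ of latent states. Each transition from $\mathcal Z_0$ is, with a fixed probability $\beta\ge0$, a *restart* drawn from a fixed distribution. Call a token *direct* if it descends from the initial state, through real or simulated transitions, with no restart.

**Lemma B.1.** Fix an initial latent state in $\mathcal Z_0$. Suppose the $\mu$-chain from that state, with restarts switched off, ever leaves $\mathcal Z_0$ with probability at most $\delta$. Then, with probability at least $1-m\delta$, all direct tokens lie in $\mathcal Z_0$.

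**Proof.** Consider a modified run in which every direct token shows the constant reward and restarts with probability $\beta$. It agrees with the true run until a direct token leaves $\mathcal Z_0$.

In the modified run, the planner's choices are independent of the action permutations and the latent transitions of direct tokens. The latent path to each direct token therefore has the law of the $\mu$-chain without restarts. Take a union bound. ∎

### B.2 Proof of Theorem 3.1

*Construction.* Let $L=\lceil H/8\rceil$, so $4L\le H$ for large $H$. The latent states are positions $1,\dots,4L$, a lower source, an upper source and an absorbing sink. One action is *forward* and the other two are *back*.

- A position moves to the sink with probability $1-\gamma$. Otherwise it moves by $+1$ under forward and by $-1$ under back. Leaving the line leads to the sink.
- Each source stays put with probability $\gamma$. Otherwise it moves to the sink, except that forward takes the lower source to position $1$ and back takes the upper source to position $4L$.

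The initial distribution gives mass $\rho=1/(4L+2\gamma H)$ to each position and $\gamma H\rho$ to each source. Let $\psi(k)=\min\{(k-2L)_+,2L\}$. An action at position $k$ aiming at $k'=k\pm1$ earns $(1+\psi(k')-\psi(k))/(2H)$. All other rewards are $1/(2H)$. The expert always plays forward.

*Equal distributions.* Start from $\omega$ and play forward with any fixed probability $f$. Each position receives mass $\gamma\rho f$ from below and $\gamma\rho(1-f)$ from above. So the state distribution at step $t$ is $\gamma^t\omega+(1-\gamma^t)\delta_{\rm sink}$ under both $\mu$ and $\pi^\star$. In particular, $\mathcal C=3$.

*Optimality.* Fix a deterministic policy and a starting position. Let $k_0,k_1,\dots$ be its path when the probability-$(1-\gamma)$ move never occurs, frozen when it leaves the line. Its value minus $\frac12$ is
$$\frac1{2H}\sum_t\gamma^{2t}\big(\psi(k_{t+1})-\psi(k_t)\big)=\frac{1-\gamma^2}{2H}\sum_t\gamma^{2t}\big(\psi(k_{t+1})-\psi(k_0)\big).$$
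Always playing forward maximizes every term on the right. The maximum is nonnegative, and it is zero at position $4L$. So forward is optimal at the sources too.

*Loss.* The positions $k\le L$ have initial mass at least $1/24$. From them, the expert exceeds $\frac12$ by at least $L\gamma^{2H}/H\ge1/128$.

Apply Lemma B.1 with $\beta=0$ and $\mathcal Z_0=\{k<2L\}\cup\{\text{sink}\}$. Under $\mu$, the function $2^k$, set to zero at the sink, is a supermartingale, so $\delta=2^{-L}$. From these starts the planner exceeds $\frac12$ by at most $m2^{-L}+e^{-10}+10^{-6}$. From the other starts it cannot beat the expert. Loss at most $10^{-4}$ therefore forces $m\ge2^L/200$. ∎

### B.3 Proof of Theorem 6.2

*Construction.* Let
$$L=\lfloor H/8\rfloor,\qquad \rho=\frac8{\mathcal CH},\qquad \lambda=\min\Big\{\frac12,\ \mathcal C\Big(\iota+\frac1{8H}\Big)\Big\}.$$
The latent states are positions $1,\dots,L$, a goal at $L+1$, and a pit. The start is position $1$. The reward is $1/H$ at the goal and zero elsewhere.

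Every state except the goal restarts at a uniform position in $[L]$ with probability $\beta$, chosen below. When there is no restart:

- The pit stays put.
- At position $k$, forward stays with probability $\lambda$ and otherwise moves to $k+1$.
- At position $k$, back moves to the pit with probability $\lambda$ and otherwise moves to $\max\{k-1,1\}$.
- At the goal, forward stays. Back moves to $L$ with probability $4\rho(1-\beta)(1-\lambda)$ and otherwise stays.

The distribution $\nu$ has uniform actions. It gives mass $\rho$ to each position, $\frac14$ to the goal, and $\nu_0=\frac34-L\rho\ge\frac12$ to the pit.

*Irreversibility.* Detailed balance holds for all pairs of states not involving the pit. So the irreversibility is $|F(\beta)|$, where $F(\beta)=L\rho(1-\beta)\lambda/2-\nu_0\beta$. We have $F(0)>0$. Since $L\rho\le1/\mathcal C$, we also have $F(1/(8H))\le\iota$. By continuity, we can choose $\beta\le1/(8H)$ with $0\le F(\beta)\le\iota$.

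*Coverage.* The expert always plays forward. Between restarts, it spends at most two steps at each position in expectation. Its occupancy at a position is therefore at most $2(1+\beta H)/H\le\mathcal C\rho/2$. At the goal it is at most $1\le\mathcal C/8$. So its coverage coefficient is at most $\mathcal C$.

*Loss.* Without restarts, the expert reaches the goal in at most $2L$ expected steps. Hence
$$J(\pi^\star)\ge1-2L(1/H+\beta)\ge23/32 .$$

Let $\mathcal Z_0$ consist of all states except the goal. Consider the function $\cosh(\sqrt\lambda(k-\frac12))$, set to zero at the pit. Under $\mu$ without restarts it is a supermartingale until the goal is reached, because
$$(1-\lambda)\cosh\sqrt\lambda+\lambda/2\le(1-\lambda)e^{\lambda/2}+\lambda/2\le1 .$$
So Lemma B.1 applies with $\delta=2e^{-\sqrt\lambda L}$.

The real trajectory restarts before termination with probability at most $\beta H\le\frac18$. The planner's value is thus at most $\frac18+m\delta+e^{-10}+10^{-6}$. Loss at most $\frac14$ forces $m\ge e^{\sqrt\lambda L}/8$. Finally, $\sqrt\lambda L=\Omega(H\min\{1,\Lambda\}^{1/2})$. This is at least of order $\sqrt H$, so it absorbs the factor $T$ in $m$. ∎

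### B.4 Proof of Theorem 5.5

*Construction.* Let $L=\lfloor H/10\rfloor$ and $q=1/(20L)$. A *fresh cell* has a hidden capacity. It equals each of $0,\dots,L-1$ with probability $q$, and is infinite otherwise. Call a cell *weak* if its capacity is finite.

The latent state is a stack of cells resting on infinitely many cells of infinite capacity. We record only the part from the lowest weak cell upward. The stack is *clean* if it has no weak cell, and it starts clean. It is *jammed* if the number of cells above some cell equals that cell's capacity. There are two actions.

- *Push* adds a fresh cell and earns $1/H$. On a jammed stack it does nothing and earns zero.
- *Pop* removes two cells, adds a fresh one, and earns zero.

The recorded part has at most $L$ cells, so the latent MDP is finite. The policy $\mu$ pushes with probability $\frac13$. The expert pushes when the stack is clean and follows $\mu$ otherwise. Both actions have the same transition law at the clean state. Hence $P^{\pi^\star}=P^\mu$ and $\mathcal C\le3$.

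*The expert's value.* Each step creates a weak cell with probability at most $1/20$. While that cell is present, the height has drift at most $-\frac13$. The cell is gone once the height falls below its position, so its expected lifetime is at most $3$. Therefore $J(\pi^\star)\ge17/20$.

*The planner must build high.* Let $N_t$ be the net change in height after $t$ real steps. The reward at step $t$ is at most $(1+N_{t+1}-N_t)/(2H)$. If $N_t<L$ for all $t\le T$, summation by parts bounds the return by
$$\tfrac12+\tfrac L{2H}+e^{-10}<0.551 .$$
So loss at most $\frac14$ requires reaching net height $L$ within $T$ steps with probability at least $1/25$.

*The forest of cells.* Consider the cells created by real or simulated transitions that descend from the initial state. Each is placed on an existing cell, so they form a forest. The *height* of a cell is the greatest distance from it to a descendant. It never exceeds the cell's capacity.

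Reveal a cell's capacity to the planner as soon as its height equals that capacity. This determines all rewards observed on these stacks, since a jam requires such a cell. Given the revealed history, the remaining capacities are independent, and each is conditioned only on exceeding its cell's current height. So when a cell first reaches height $j<L$, its capacity equals $j$ with probability at least $q$.

Let $n_j$ be the expected number of created cells whose final height is at least $j$. Then $n_0\le m$, and the preceding step requires $n_{L-1}\ge1/25$.

*A recurrence.* Creating a cell raises the heights of its created ancestors at distances $0,\dots,k$ to $0,\dots,k$, for some $k$, where distance $0$ is the cell itself. Truncate $k$ at $L-1$, and fix $d\le k$. The probability that, for some $j\in[d,k]$, the ancestor at distance $j$ has capacity $j$ is at least
$$1-e^{-q(k-d+1)}\ge q(k-d+1)/2 .$$
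In that event, the ancestor at distance $d$ can never grow taller, so its final height is exactly $d$. Each cell reaches height $d$ at most once. Summing over all creations gives
$$n_d-n_{d+1}\ge\frac q2\sum_{j=d}^{L-1}n_j .$$

Let $w=\lceil2/\sqrt q\rceil$. For $d+2w\le L-1$, sum this inequality over $d,\dots,d+w-1$ and use that $n_j$ is nonincreasing:
$$n_d\ge n_{d+w}+\frac{qw^2}2\,n_{d+2w}\ge3\,n_{d+2w}.$$
Hence $m\ge3^{\lfloor(L-1)/(2w)\rfloor}/25=2^{\Omega(\sqrt H)}$, and the same order of bound holds for $B$. ∎
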